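# Hardness of Learning Orthogonal Two-layer Neural Networks with Symmetric Inputs, at Any Polynomial Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Kuditipudi, Li and Wang gave a polynomial-time algorithm that learns a ReLU network
$$y=A\sigma(Wx)$$
with $k$ hidden units and $k$ outputs from symmetric inputs. They require $A$, $W$, the input covariance and a fourth-order *distinguishing matrix* to be well conditioned. We show that the last requirement cannot be dropped, even if the goal is only to fit the data with a much wider two-layer network.

Suppose NP has no randomized quasi-polynomial time algorithms. Then no polynomial-time algorithm can find a two-layer network with inverse-polynomial error, even when $W$ is orthogonal, $A=W^\top$, and there is no noise. The learner may use any polynomial width, any Lipschitz activations, and exponentially large weights. It follows that polynomial dependence on the smallest singular value of the distinguishing matrix is necessary.

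## 1 Introduction

Training a neural network is hard in the worst case, and theory has offered two main ways around this. One is to assume that the ground-truth network is non-degenerate. The other is to overparameterize, by training a network much wider than the ground truth. In this paper we show that the two together are not enough, in a model that looks especially favorable to the learner.

The model is due to Ge, Kuditipudi, Li and Wang [GKLW19]. The input $x$ comes from a distribution $\mathcal D$ that is invariant under $x\mapsto -x$, and the label is
$$y=A\sigma(Wx)+\xi. \tag{1}$$
Here $\sigma$ is the ReLU, $W\in\mathbb R^{k\times d}$, the matrix $A\in\mathbb R^{k\times k}$ is invertible, and $\xi$ is noise. The label therefore shows the entire hidden layer, up to a fixed change of basis. Their algorithm recovers $A$ and $W$. Its running time depends on the usual condition numbers, and also on $1/\sigma_{\min}(M)$, where $M$ is the augmented distinguishing matrix.

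Some condition of this kind is needed to identify the weights. However, no such condition is needed to fit the data when computation is free. For orthogonal weights and bounded inputs, a union bound over a net shows that $\mathrm{poly}(k/\epsilon)$ samples suffice under every distribution. It is natural to ask whether an efficient algorithm can also do without $M$, perhaps by using extra hidden units.

### 1.1 Our Results

We give a negative answer. Both results assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.

**Theorem 1 (informal).** *Let $y=W^\top\sigma(Wx)$, where $W\in\mathbb R^{k\times k}$ is orthogonal. Let the input be symmetric and bounded, with polynomially conditioned covariance. No algorithm running in time $2^{(\log k)^{1.04}}$ can always find a two-layer network, of any width, with mean square error $k^{-8}$ and total weight at most $2^k$.*

The weight bound can be raised to $2^{k^a}$ for any constant $a$, with error $k^{-4a-4}$. The theorem holds even if the learner sees all $k$ outputs and only has to fit the first one.

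These instances satisfy every hypothesis of [GKLW19] except the one on $M$. We can also quantify the role of $M$.

**Theorem 2 (informal).** *For every $\delta>0$, no algorithm can fit the model (1) by such two-layer networks in time $\mathrm{poly}(d,1/\epsilon)\cdot\sigma_{\min}(M)^{-(1-\delta)}$, even when all other condition numbers are polynomial in $d$.*

So the dependence on $\sigma_{\min}(M)$ in [GKLW19] is optimal up to the degree of the polynomial. Both theorems concern learners that output two-layer networks. We make no claim about deeper or unrestricted predictors.

We first discuss earlier work. Section 2 defines the learning problem, and Section 3 gives the reduction and the formal theorems. The remaining proofs are in the appendix.

### 1.2 Related Work

**Non-degenerate networks.** Goel, Klivans and Meka [GKM18] used symmetry to learn a single neuron or filter, and [GKLW19] extended this to (1). Bakshi, Jayaram and Woodruff [BJW19] independently treated full-rank multi-output networks with Gaussian inputs. For Gaussian inputs, positive combinations of ReLUs can now be learned in polynomial time with no non-degeneracy assumption [DDWZ26, Zhe26]. The first output of our hard network is a positive combination of ReLUs with orthonormal weights.

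**Worst-case hardness.** Following Blum and Rivest [BR92], fitting realizable data with a ReLU network of the same width was shown to be NP-hard [BJW19, GKMR21]. These are the closest earlier results. Their ground truth has a rank-deficient output layer, and they do not cover learners of arbitrary polynomial width. Hardness for larger hypotheses is known for DNFs and intersections of halfspaces [ABFKP08, KS11], and for optimizing the weight-decay objective [WP23]. If the hypothesis must itself be orthogonal, our problem is related to completely positive factorization, which is NP-hard [DG14].

**Average-case hardness.** Cryptographic and average-case assumptions rule out all efficient predictors for two-layer networks [KS06, LSS14, DV21], even with random or smoothed weights [DV20, DSV23]. These constructions have a scalar output that conceals the hidden layer. A reduction for (1) must produce the whole hidden layer in a fixed basis. To our knowledge, no lower bound against overparameterized learners was known when $A$ is invertible.

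**Techniques.** We use the iterated not-all-equal function of Nisan and Szegedy [NS94], which Nisan and Wigderson [NW95] used to separate rank from communication. Minimum certificates of composed functions were studied in [Tal13, OSTWZ14]. Hiding a witness from local views by secret sharing comes from zero-knowledge PCPs [KPT97]; see also [Got12]. The idea that a neuron only sees oscillations along its own direction is from depth separations [ES16, Dan17]. As in [Dan17], we assume an exponential bound on the weights.

## 2 Preliminaries

We define the ground-truth network and the learner, fix notation, and recall the distinguishing matrix.

### 2.1 Network Model

An *orthogonal instance* consists of an orthogonal matrix $W\in\mathbb R^{k\times k}$ and a symmetric distribution $\mathcal D$ on the unit ball with $\mathbb E[xx^\top]\succeq k^{-6}I$. The label is $y=W^\top\sigma(Wx)$.

A *two-layer hypothesis* is a function
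$$\hat f(x)=\sum_{i=1}^{L}\hat a_i\,\sigma_i(\hat w_i^\top x),$$
where $\hat a_i\in\mathbb R^k$ and each $\sigma_i:\mathbb R\to\mathbb R$ is 1-Lipschitz. Biases can be absorbed into the $\sigma_i$. The *weight* of $\hat f$ is $\sum_i\|\hat a_i\|\|\hat w_i\|$.

A learner draws independent samples and writes down the rational vectors $\hat w_i$ as part of its output. The width $L$ is limited only by its running time. Our reduction produces exact rational samples of bit length $\mathrm{poly}(k)$.

### 2.2 Notations

Logarithms are base 2. We write $e_i$ for standard basis vectors and $\mathbf 1$ for the all-ones vector. A function on $\{0,1\}^C$ is identified with its multilinear polynomial. A *conjunction* is the indicator that certain bits take prescribed values, and its *size* is the number of those bits. The *collision probability* of a distribution is the probability that two independent draws agree.

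We use the PCP theorem [AS98, ALMSS98] in the following form. Consider 3-CNF formulas with $n$ clauses, each on three distinct variables. For some constant $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a $\gamma_0$ fraction of the clauses. We call the latter *far from satisfiable*. Throughout, $n$ and $k$ are sufficiently large.

### 2.3 Distinguishing Matrix

Let $w_i^\top$ be the rows of $W$. The augmented distinguishing matrix $M$ has the columns
$$\mathbb E\big[(w_i^\top x)(w_j^\top x)(x\otimes x)\,\mathbb 1\{(w_i^\top x)(w_j^\top x)\le0\}\big],\qquad 1\le i<j\le k,$$
and the additional column $\mathbb E[x\otimes x]$. On an orthogonal instance, the algorithm of [GKLW19, Appendix B] returns a width-$k$ network with error $\epsilon$ in time $\mathrm{poly}(k,1/\epsilon,1/\sigma_{\min}(M))$.

## 3 Our Reduction

We turn a formula into a sampler for pairs $(x,y)$. If the formula is satisfiable, the pairs come from an orthogonal instance. If it is far from satisfiable, every accurate hypothesis must be very wide.

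### 3.1 Warm-up: Reading a Single Bit

The sampler has to compute labels without knowing a satisfying assignment. To make this possible, we encode the assignment as a random string of *proof bits* whose second moments are known in advance. Proof bit $j$ is represented by a vector $\phi_j$, and the constant $1$ by a vector $\phi_0$. Let $\theta=1/32$ and $\gamma=\gamma_0/521$.

**Lemma 1.** *Given a formula, one can compute in polynomial time a dimension $n'$ with $6\le n'=O(n)$, a standard basis vector $\phi_0\in\mathbb R^{n'}$, rational vectors $\phi_j\in\mathbb R^{n'}$, and a distribution $\mathcal J$ on the indices $j\ge1$, with the following properties.*

*(a) For each $j\ge1$, we have $\|\phi_j\|^2=\langle\phi_j,\phi_0\rangle\in\{1/2,\,7/16\}$.*

*(b) If the formula is satisfiable, there is a finitely supported random vector $\hat\omega$ with $\|\hat\omega\|_\infty\le2$, $\langle\hat\omega,\phi_0\rangle=1$, and $\langle\hat\omega,\phi_j\rangle\in\{0,1\}$ for all $j$. Moreover, $\mathbb E\langle\hat\omega,z\rangle\langle\hat\omega,z'\rangle=\langle z,z'\rangle$ for all $z,z'\in\mathrm{span}\{\phi_0,\phi_1,\dots\}$.*

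*(c) If the formula is far from satisfiable, then for every $w\in\mathbb R^{n'}$,*
$$\Pr_{j\sim\mathcal J}\Big[\min\big(|\langle w,\phi_j\rangle|,\ |\langle w,\phi_0-\phi_j\rangle|\big)\ge\theta\,|\langle w,\phi_0\rangle|\Big]\ge\gamma .$$

The intuition is as follows. Take the hidden units to be scaled outcomes of $\hat\omega$. For $\eta\ge0$, the input $\tau\phi_j-\eta(\phi_0-\phi_j)$ then has the known label $\sigma(\tau)\phi_j$. A random $\eta$ blurs every neuron that is not nearly orthogonal to $\phi_0-\phi_j$. To reproduce the kink at $\tau=0$, the learner therefore needs a neuron that commits to bit $j$ being $1$. By (c), no neuron can commit to values for all the bits.

This is not yet a lower bound, since a wide network can spend one neuron on each bit. Reading a conjunction of many bits does not help either, because the dimension grows as fast as the number of conjunctions.

### 3.2 Handling Wide Networks

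**Low degree and large certificates.** We will read a Boolean function of many bits. Its degree controls the dimension, while its smallest certificate controls how many commitments a neuron must make. We need the second to be much larger than the first. Let
$$\mathrm{NAE}(z_1,z_2,z_3)=z_1+z_2+z_3-z_1z_2-z_1z_3-z_2z_3,$$
and let $F$ be the complete ternary tree of NAE gates of depth $2h$. Put
$$q=9^h,\qquad r=4^h,\qquad c=5^h .$$

**Lemma 2.** *The function $F:\{0,1\}^q\to\{0,1\}$ has degree at most $r$. It remains nonconstant whenever fewer than $c$ inputs are fixed. It vanishes on at least a quarter of its inputs.*

Choose the least $h$ with $q\ge(\log n)^{100}$, and set
$$t=\lceil 24q/\gamma\rceil,\quad m=\lfloor q/r\rfloor,\quad C=mqt,\quad D=2qt,\quad K=(3Cn')^D,\quad k=K^2 .$$
Then $K\ge2^{4D}$ and $\log k=O(q^2\log n)=O(q^{2.01})$.

**Contexts.** We use $C$ independent copies of the proof and read one bit from each. The $C$ positions form $m$ *groups*, and each group has $q$ *blocks* of $t$ positions. For $b\in\{0,1\}^C$, let $b_{l,i}\in\{0,1\}^t$ denote block $i$ of group $l$.

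A random *context* consists of an index $j_\iota\sim\mathcal J$ for each position $\iota$, and a uniformly random function $g_{l,i}:\{0,1\}^t\to\{0,1\}$ for each block. All choices are independent. The context defines
$$u(b)=\prod_{l=1}^m\Big(1-F\big(g_{l,1}(b_{l,1}),\dots,g_{l,q}(b_{l,q})\big)\Big).$$
This Boolean function has degree at most $mrt\le D/2$. Let $\mathcal V$ be the set of conjunctions $v$ of size at most $D$ with $uv\equiv0$. Note that $|\mathcal V|\le(2C+1)^D<K$.

**From polynomials to inputs.** Given a context, define a linear map $\Phi$ on polynomials of degree at most $D$. It sends $\prod_{\iota\in S}b_\iota$ to the tensor in $(\mathbb R^{n'})^{\otimes C}$ whose factor $\iota$ is $\phi_{j_\iota}$ for $\iota\in S$, and $\phi_0$ otherwise.

For every context, the image lies in the span $H$ of the standard basis tensors having at most $D$ factors different from $\phi_0$. We have $\dim H\le(Cn')^D\le K$. Identify $H$ with the first coordinates of $\mathbb R^k$, so that $\Phi(1)=e_1$ and $e_k\perp H$.

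Let $b$ have independent bits with means $\langle\phi_{j_\iota},\phi_0\rangle$. Applying Lemma 1(a) in each factor gives
$$\langle\Phi(p),\Phi(p')\rangle=\mathbb E_b[p(b)p'(b)]. \tag{2}$$
In particular, $\Phi$ maps Boolean functions into the unit ball.

**Aligned neurons.** The following definition generalizes the commitment in the warm-up.

**Definition 1.** *A vector $w\in\mathbb R^k$ is aligned with a context if $\langle w,\Phi(u)\rangle\neq0$ and*
$$|\langle w,\Phi(v)\rangle|<|\langle w,\Phi(u)\rangle|/K\qquad\text{for all }v\in\mathcal V .$$

### 3.3 Detailed Reduction and Guarantees

Fix an integer $a\ge1$, and let $s=2k^a$ and $\Delta=1/(4sK)$.

> **Algorithm 1: Generating a sample**
>
> 1. Perform Step 2 or Step 3, each with probability $1/2$. Then go to Step 4.
> 2. Draw a context. Draw uniform signs $\zeta_1,\dots,\zeta_s$ and let $\tau=\Delta\sum_i\zeta_i$. For each $v\in\mathcal V$, let $\eta_v$ be the average of $s$ fresh uniform variables on $[0,1]$, each rounded down to $s$ binary digits. Set
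> $$x=\frac1K\Big(\tau\,\Phi(u)-\sum_{v\in\mathcal V}\eta_v\Phi(v)\Big),\qquad y=\frac{\sigma(\tau)}K\,\Phi(u).$$
> 3. Draw $i\in[k]$ and a sign uniformly. Set $x=y=(ke_1+e_k\pm e_i/k)/(2k)$.
> 4. Output $(x,y)$ or $(-x,\,y-x)$, each with probability $1/2$.

The sampler runs in time $\mathrm{poly}(k)$. Step 2 carries the hardness, Step 3 makes the covariance non-degenerate, and Step 4 makes the input symmetric. Three lemmas describe its behavior.

**Lemma 3.** *If the formula is satisfiable, Algorithm 1 generates samples from an orthogonal instance.*

**Lemma 4.** *For any formula, let $\hat f$ be a two-layer hypothesis of weight at most $2^{k^a}$ such that $\mathbb E(\hat f_1(x)-y_1)^2\le k^{-4a-4}$ under Algorithm 1. Then, with probability at least $4^{-m}/2$ over a random context, some $\hat w_i$ is aligned with it.*

**Lemma 5.** *If the formula is far from satisfiable, every fixed $w\in\mathbb R^k$ is aligned with a random context with probability at most $2^{-q^{2.1}}$.*

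The formal version of Theorem 1 follows from these lemmas.

**Theorem 3.** *Fix an integer $a\ge1$. Suppose a learner runs in time $T=2^{(\log k)^{1.04}}$ and, on every orthogonal instance, outputs with probability at least $1/2$ a two-layer hypothesis of weight at most $2^{k^a}$ satisfying*
$$\mathbb E\big(\hat f_1(x)-y_1\big)^2\le k^{-4a-4}.$$
*Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.*

*Proof.* Given a formula, run the learner for $T$ steps on samples from Algorithm 1, and reject if it gives no output. Otherwise draw $10\cdot4^m$ fresh contexts. Accept if some $\hat w_i$ is aligned with one of them. This takes time $\mathrm{poly}(T,k)=2^{\mathrm{polylog}\,n}$.

If the formula is satisfiable, Lemmas 3 and 4 show that we accept with probability at least $(1-e^{-5})/2>0.49$.

Suppose the formula is far from satisfiable. The learner outputs at most $T$ vectors, and they are independent of the fresh contexts. We have $m\le q$ and $\log T=O(q^{2.0904})$. By Lemma 5, we accept with probability at most
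$$10\cdot4^m\cdot T\cdot2^{-q^{2.1}}=o(1).$$
A constant number of repetitions therefore decides the gap problem with bounded error. ∎

Appendix D deduces the formal version of Theorem 2.

**Theorem 4.** *Fix integers $a,B\ge1$ and $\delta\in(0,1)$. Consider the model (1) with $\xi=0$, $d=2k+1$, $A$ orthogonal, and $W$ having orthonormal rows. Let $\mathcal D$ be a symmetric distribution on the unit ball with $\mathbb E[xx^\top]\succeq k^{-7}I$ and $\sigma_{\min}(M)\ge\alpha$.*

*Suppose a learner, given $k$ and $\alpha$, runs in time $k^B\alpha^{-(1-\delta)}$. Suppose that on every such instance it outputs, with probability at least $2/3$, a two-layer hypothesis of weight at most $2^{k^a}$ with $\mathbb E\|\hat f(x)-y\|^2\le k^{-4a-5}$. Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.*

## 4 Conclusion

The distinguishing matrix was introduced to analyze one spectral algorithm. Our results show that it reflects a computational obstacle for all algorithms that produce two-layer networks with at most exponential weights. Without a condition on how the inputs meet the hidden units, no choice of objective, optimizer or polynomial width gives a polynomial-time guarantee. This remains true when the weights are orthogonal and the whole hidden layer is visible.

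Several questions remain. Our reduction takes quasi-polynomial time, and we do not know whether the assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ suffices. We have not removed the exponential bound on the weights. Finally, our time lower bound is only quasi-polynomial, and it would be interesting to know whether a quasi-polynomial algorithm exists.

## A Details of the Construction

### A.1 Proof of Lemma 1

**Proof bits.** Replace each variable by three *shares*, whose XOR is its value. A clause involves nine shares, and 64 patterns of these shares falsify it. For each clause and each falsifying pattern $\pi$, add a set $S_\pi$ of eight new *slack bits* and the equation
$$\sum_{j\in S_\pi}\omega_j=d_\pi(\omega)-1. \tag{3}$$
Here $d_\pi$ is the Hamming distance of the nine shares from $\pi$, written as an affine function with coefficients $\pm1$. Boolean slack bits satisfying (3) exist exactly when the shares differ from $\pi$.

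Each clause involves $9+64\cdot8=521$ bits. The distribution $\mathcal J$ picks a uniform clause and then a uniform bit of that clause.

**Vectors.** The space $\mathbb R^{n'}$ has one basis vector $\phi_0$, one basis vector $\delta_j$ for each share, and a separate copy of $\mathbb R^8\otimes\mathbb R^3$ for each set $S_\pi$. For a share $j$, let $\phi_j=(\phi_0+\delta_j)/2$. If $j$ is the $i$-th bit of $S_\pi$, let
$$\nu_j=\Big(e_i-\frac18\mathbf 1\Big)\otimes\frac{(13,4,2)}{28},\qquad \phi_j=\frac{d_\pi(\phi)-\phi_0}{8}+\nu_j .$$
The notation $d_\pi(\phi)$ substitutes $\phi_0$ for the constant $1$ and the vector of each share for its value. For $j,j'\in S_\pi$ we have
$$\langle\nu_j,\nu_{j'}\rangle=\frac{27}{112}\Big(\mathbb 1\{j=j'\}-\frac18\Big). \tag{4}$$
Since $\sum_{j\in S_\pi}\nu_j=0$, the vectors satisfy the equations (3).

**Part (a).** The claim is immediate for shares. For a slack bit, note that $d_\pi(\phi)-\phi_0=\frac72\phi_0+\frac12\sum\pm\delta_{j'}$, with nine terms in the sum. Hence $\langle\phi_j,\phi_0\rangle=\frac7{16}$ and $\|\phi_j\|^2=\frac{29}{128}+\frac{27}{128}=\frac7{16}$.

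**Part (b).** Fix a satisfying assignment, and choose the shares uniformly subject to their XORs. They are uniform and pairwise independent. Then choose each set of slack bits independently and uniformly subject to (3).

For $j\in S_\pi$, let $\omega_j'=\omega_j-(d_\pi-1)/8$. Given the shares, these residuals have mean zero and are independent across different sets. They are therefore uncorrelated with all functions of the shares and with the residuals of other sets.

Within one set, the residuals are exchangeable and sum to zero. Pairwise independence gives $\mathbb E(d_\pi-1)=7/2$ and $\mathbb E(d_\pi-1)^2=29/2$, so
$$\mathbb E\sum_{j\in S_\pi}(\omega_j')^2=\frac72-\frac{29}{16}=\frac{27}{16}.$$
These facts determine their covariance matrix, which equals (4). Thus the second-moment matrix of $(1,\omega_1,\omega_2,\dots)$ is the Gram matrix of $(\phi_0,\phi_1,\phi_2,\dots)$. Finally, let
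$$\hat\omega=\phi_0+\sum_{\text{shares }j}(2\omega_j-1)\delta_j+\frac{112}{27}\sum_{\text{slack }j}\omega_j\nu_j .$$
By (3) and (4), we have $\langle\hat\omega,\phi_j\rangle=\omega_j$. Every entry of $\hat\omega$ has absolute value at most $52/27<2$.

**Part (c).** The claim is trivial if $\langle w,\phi_0\rangle=0$, so scale $w$ to make this value $1$. The real numbers $\langle w,\phi_j\rangle$ then satisfy (3). Round each to the nearest element of $\{0,1\}$, and take XORs of shares to obtain an assignment.

Suppose all 521 numbers of some clause are within $\theta$ of $\{0,1\}$. Each equation (3) has 17 variables with coefficients $\pm1$, and $17\theta<1$. By integrality, the rounded bits satisfy all equations of this clause, so the assignment satisfies the clause.

At least a $\gamma_0$ fraction of the clauses must therefore contain a bit whose value is farther than $\theta$ from both $0$ and $1$. The distribution $\mathcal J$ selects such a bit with probability at least $\gamma_0/521$. ∎

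### A.2 Proof of Lemma 2

The degree at most doubles at each level. On a uniform input, the three inputs of the root are independent and identically distributed, so they are all equal with probability at least $1/4$.

Let $c_i^0$ and $c_i^1$ be the least numbers of inputs that must be fixed to force the depth-$i$ tree to $0$ and to $1$, respectively. Let $c_i$ be their minimum, so $c_0=1$.

The three subtrees have disjoint inputs. Forcing the output to $0$ requires forcing all three. Forcing it to $1$ requires forcing one subtree to $0$ and another to $1$, since otherwise all three can take a common value. Hence
$$c_{i+1}^0\ge3c_i,\qquad c_{i+1}^1\ge c_i^0+c_i^1\ge2c_i .$$
Applying these bounds twice gives $c^0_{i+2}\ge6c_i$ and $c^1_{i+2}\ge5c_i$. Therefore $c_{2h}\ge5^h$. ∎

### A.3 Proof of Lemma 3

**An isometry.** Let $U\subseteq H$ be the span of all vectors $\Phi(p)$, over all contexts and all $p$ of degree at most $D$. Take independent copies $\hat\omega_1,\dots,\hat\omega_C$ from Lemma 1(b), and let $\Omega$ be the projection of their tensor product onto $H$.

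The entries of $\Omega$ have absolute value at most $2^D$, so $\|\Omega\|\le2^D\sqrt K\le K$. For every context,
$$\langle\Omega,\Phi(p)\rangle=p(b),\qquad\text{where } b_\iota=\langle\hat\omega_\iota,\phi_{j_\iota}\rangle\in\{0,1\}. \tag{5}$$
By independence and Lemma 1(b), we also have $\mathbb E\langle\Omega,z\rangle^2=\|z\|^2$ for $z\in U$.

The space of quadratic forms on $U$ has dimension at most $K(K+1)/2\le k-2$. By Carathéodory's theorem, there are outcomes $\Omega_1,\dots,\Omega_k$ and weights $\lambda_i\ge0$, with $\lambda_k=0$, such that $\sum_i\lambda_i\langle\Omega_i,z\rangle^2=\|z\|^2$ on $U$. So
$$W_0z=\big(\sqrt{\lambda_i}\,\langle\Omega_i,z\rangle\big)_{i\in[k]}$$
is an isometry from $U$ into $\mathbb R^k$.

**Extension to an orthogonal matrix.** Write $\mathbf 1=W_0z_0+\rho$, with $z_0\in U$ and $\rho\perp W_0U$. Both $z_0$ and $\rho$ have norm at most $\sqrt k=K$. Since $\lambda_k=0$, we have $\rho_k=1$, and so $\|\rho\|\ge1$.

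As $e_k\perp U$, we can extend $W_0$ to an orthogonal matrix $W$ with $We_k=\rho/\|\rho\|$. This matrix satisfies
$$(We_1)_i=\sqrt{\lambda_i},\qquad (We_k)_i=\frac{1-\sqrt{\lambda_i}\,\langle\Omega_i,z_0\rangle}{\|\rho\|}\ge\frac1{\sqrt k}-k\sqrt{\lambda_i}. \tag{6}$$

**The labels.** Let $f(x)=W^\top\sigma(Wx)$. In Step 2 we have $x=\Phi(p)/K$, where $p=\tau u-\sum_v\eta_vv$. If $u(b)=1$, then $p(b)=\tau$. If $u(b)=0$, then $p(b)\le0$. So $\sigma(p(b))=\sigma(\tau)u(b)$ for every $b$. By (5), this gives $\sigma(Wx)=Wy$, and hence $f(x)=y$.

In Step 3, (6) shows that every entry of $2kWx$ is at least $k^{-1/2}-k^{-1}\ge0$. Hence $f(x)=x$. Step 4 is correct because $f(x)-f(-x)=W^\top Wx=x$.

**The inputs.** Step 4 gives symmetry. In Step 2, (2) gives $\|x\|\le(|\tau|+|\mathcal V|)/K\le1$, and in Step 3 the bound $\|x\|\le1$ is immediate. Step 3 alone contributes at least $I/(8k^5)\succeq k^{-6}I$ to $\mathbb E[xx^\top]$. ∎

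## B Accurate Networks Contain Aligned Neurons

We prove Lemma 4. Expectations in this section are over the pair $(x,y)$ produced by Step 2. We compare the correlations of the hypothesis and of the label with the parity $\chi=\prod_{i=1}^s\zeta_i$.

**An unaligned neuron has tiny correlation.** Fix a context, a vector $w$ that is not aligned with it, and a 1-Lipschitz function $\sigma'$. We claim that
$$\big|\mathbb E_{\zeta,\eta}[\chi\,\sigma'(w^\top x)]\big|\le2^{1-s}\|w\|. \tag{7}$$
Omitting the rounding in Step 2 moves $x$ by at most $2^{-s}$. It is therefore enough to prove the bound $2^{-s}\|w\|$ without rounding.

Let $P=\langle w,\Phi(u)\rangle$. If $P=0$, the neuron does not depend on $\zeta$ and the correlation is zero. Otherwise there is $v\in\mathcal V$ such that $Q=\langle w,\Phi(v)\rangle$ satisfies $|Q|\ge|P|/K$. Fix $\eta_{v'}$ for all $v'\ne v$. The neuron then equals $\psi(P\tau-Q\eta_v)$ for some 1-Lipschitz function $\psi$.

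The function $G(z)=\mathbb E_{\eta_v}\psi(z-Q\eta_v)$ is the convolution of $\psi$ with $s$ uniform densities on intervals of length $\ell=|Q|/s\le\|w\|$. Its $s$-th derivative is thus $\ell^{-s}$ times an $s$-th finite difference of $\psi$ with step $\ell$. This gives
$$\|G^{(s)}\|_\infty\le\ell^{-s}\,2^{s-1}\ell\le(2/\ell)^s\|w\|.$$
Multiplying by $\zeta_i$ and averaging over it takes half of a finite difference with step $2|P|\Delta$. Hence
$$\big|\mathbb E_\zeta[\chi\,G(P\tau)]\big|\le(|P|\Delta)^s\|G^{(s)}\|_\infty\le(2sK\Delta)^s\|w\|=2^{-s}\|w\|,$$
which proves (7).

**The label has noticeable correlation.** The sum $Z=\zeta_3+\dots+\zeta_s$ is an even integer. Therefore
$$\mathbb E_{\zeta_1,\zeta_2}[\zeta_1\zeta_2\,\sigma(\tau)]=\frac\Delta4\big(\sigma(Z+2)-2\sigma(Z)+\sigma(Z-2)\big)=\frac\Delta2\,\mathbb 1\{Z=0\}.$$
The product $\zeta_3\cdots\zeta_s$ is constant on the event $Z=0$, and this event has probability at least $1/s$. Thus $|\mathbb E[\chi\,\sigma(\tau)]|\ge\Delta/(2s)$.

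By (2), we have $y_1=\sigma(\tau)\bar u/K$, where $\bar u=\mathbb E_b[u(b)]\in[0,1]$ depends only on the context. For each fixed $b$, the bits $g_{l,i}(b_{l,i})$ are independent and uniform. Lemma 2 therefore gives $\mathbb E[\bar u]\ge4^{-m}$.

**Combining the bounds.** Let $E$ be the event that no $\hat w_i$ is aligned with the context. Suppose for contradiction that $\Pr[E]>1-4^{-m}/2$. Then $\mathbb E[\bar u\,\mathbb 1_E]\ge4^{-m}/2\ge1/(2K)$, and so
$$\big|\mathbb E[\chi\,\mathbb 1_E\,y_1]\big|\ge\frac1{2K}\cdot\frac{\Delta}{2s}\cdot\frac1K=\frac1{16s^2K^3}.$$
Summing (7) over the neurons gives
$$\big|\mathbb E[\chi\,\mathbb 1_E\,\hat f_1(x)]\big|\le2^{1-s}\,2^{k^a}=2^{1-k^a}\le\frac1{32s^2K^3}.$$
Hence $\mathbb E|\hat f_1(x)-y_1|\ge1/(32s^2K^3)$.

With probability $1/4$, Algorithm 1 outputs the pair from Step 2 unchanged. The mean square error under Algorithm 1 is therefore at least
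$$\frac14\,(32s^2K^3)^{-2}=2^{-16}k^{-4a-3}>k^{-4a-4},$$
a contradiction. ∎

## C Aligned Neurons Are Rare

We prove Lemma 5. Fix $w$, and write $w[p]=\langle w,\Phi(p)\rangle$. We first find a short conjunction on which $w$ is large. We then show that it can almost always be extended to a member of $\mathcal V$ on which $w$ is still large.

### C.1 Reducing to a Single Group

A *seed* is a conjunction that fixes at most $r$ whole blocks in each group, and no other bits. Since $t\ge2q$ and $mr\le q$, the number of seeds is at most $(2^q2^{rt})^m\le2^D$.

The polynomial $1-F$ has at most $2^q$ monomials. Each has degree at most $r$ and, by Möbius inversion, a coefficient of absolute value at most $2^r$. Each $g_{l,i}$ is a sum of at most $2^t$ conjunctions that fix its block. So $u$ is a linear combination of seeds whose coefficients have absolute sum at most $(2^{q+r+rt})^m\le2^D$. Consequently, for every context, some seed $\mu$ satisfies
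$$|w[\mu]|\ge2^{-D}|w[u]|. \tag{8}$$

We say that group $l$ *extends* a seed $\mu$ if the remaining bits of that group can be fixed so that the resulting conjunction $v$ satisfies
$$F\big(g_{l,1}(b_{l,1}),\dots,g_{l,q}(b_{l,q})\big)=1\qquad\text{and}\qquad|w[v]|\ge\theta^{qt}|w[\mu]|.$$
Such a $v$ has size at most $mrt+qt\le D$ and satisfies $uv\equiv0$, so it belongs to $\mathcal V$. If $\mu$ also satisfies (8), then
$$|w[v]|\ge2^{-7D/2}|w[u]|\ge|w[u]|/K .$$
Therefore, if $w$ is aligned, some seed is extended by no group.

**Lemma 6.** *Suppose the formula is far from satisfiable. Fix a seed $\mu$, a group $l$, and the indices $j_\iota$ at all positions fixed by $\mu$. The probability that group $l$ does not extend $\mu$ is at most $2^{-qc}$.*

Under this conditioning, whether group $l$ extends $\mu$ depends only on its remaining indices and its functions $g_{l,i}$. The $m$ events are therefore independent. A union bound over seeds gives
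$$\Pr[w\text{ is aligned}]\le2^{D-qcm}.$$
We have $D=O(q^2)$ and $qcm\ge\frac12q^2(5/4)^h\ge\frac12q^{2.101}$, since $\log_9(5/4)>0.101$. Thus Lemma 6 implies Lemma 5.

### C.2 Proof of Lemma 6

**A random walk.** Given all indices of the group, extend $\mu$ one bit at a time, going through the remaining blocks in order. Let $v$ be the current conjunction, and let $v_0,v_1$ be its two extensions at the next position $\iota$. Call $v_\beta$ *live* if $|w[v_\beta]|\ge\theta|w[v]|$. At least one extension is live, since $v=v_0+v_1$.

The walk moves to a uniformly random live extension. Every final outcome $v$ satisfies $|w[v]|\ge\theta^{qt}|w[\mu]|$. The walk does not depend on the functions $g_{l,i}$.

Fix $v$ and the indices at its positions. Contracting $w$ with all tensor factors of $\Phi(v)$ except factor $\iota$ gives a vector $w'\in\mathbb R^{n'}$ that does not depend on $j_\iota$. It satisfies
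$$w[v]=\langle w',\phi_0\rangle,\qquad w[v_1]=\langle w',\phi_{j_\iota}\rangle,\qquad w[v_0]=\langle w',\phi_0-\phi_{j_\iota}\rangle.$$
By Lemma 1(c), both extensions are live with probability at least $\gamma$ over $j_\iota$.

**Few blocks are concentrated.** Consider a block not fixed by $\mu$. Fix the indices of the earlier blocks and an outcome of the walk on them. Let $\Gamma_i$ be the collision probability of the first $i$ bits of this block under the walk, given that outcome.

Each prefix contributes the square of its probability to $\Gamma_i$. In $\Gamma_{i+1}$, this contribution is halved if both extensions are live and is unchanged otherwise. The prefix probabilities do not depend on the next index. Averaging over that index gives $\mathbb E\,\Gamma_{i+1}\le(1-\gamma/2)\Gamma_i$, and so
$$\mathbb E\,\Gamma_t\le(1-\gamma/2)^t\le2^{-12q}.$$

The marginal distribution of the block under the walk is a mixture of these conditional distributions. The mixture weights depend only on earlier indices. Since collision probability is convex, the marginal also has expected collision probability at most $2^{-12q}$.

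Call the block *concentrated* if the collision probability of its marginal exceeds $2^{-10q}$, and *spread* otherwise. This property is determined by the indices up to the end of the block. By Markov's inequality, the block is concentrated with probability at most $2^{-2q}$, whatever the earlier indices are. Hence
$$\Pr[\text{at least }c-r\text{ blocks are concentrated}]\le2^q\,2^{-2q(c-r)}. \tag{9}$$

**Using the random functions.** Fix indices for which the event in (9) does not occur. Then fewer than $c$ blocks of the group are concentrated or fixed by $\mu$.

Run the walk $2^{4q}$ times independently. The probability that some two runs agree on some spread block is at most $q\,2^{8q}2^{-10q}<1$. So there exist $2^{4q}$ outcomes that are pairwise distinct on every spread block. Fix such outcomes. This choice depends only on the indices.

Now reveal $g_{l,i}$ for the blocks that are concentrated or fixed by $\mu$. For each outcome, this fixes fewer than $c$ inputs of $F$. By Lemma 2, some setting of the other inputs makes $F=1$.

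The other inputs are uniform and independent across all outcomes, because the remaining functions are evaluated at distinct points. The probability that no outcome has $F=1$ is therefore at most
$$(1-2^{-q})^{2^{4q}}\le\exp(-2^{3q}).$$
Together with (9), the group fails to extend $\mu$ with probability at most
$$2^{q-2q(c-r)}+\exp(-2^{3q})\le2^{-qc}.$$
The last inequality uses $2r+2\le c\le q$, which holds for large $h$. ∎

## D Dependence on the Distinguishing Matrix

We prove Theorem 4. The idea is to add rare inputs that make $M$ full rank, but that a fast learner is unlikely to see.

Take any orthogonal instance $(W,\mathcal D)$. Extend the input to $(x,x')\in\mathbb R^k\times\mathbb R^{k+1}$, and let the network ignore $x'$. Write $e_0',\dots,e_k'$ for the standard basis of $\mathbb R^{k+1}$. Define two symmetric distributions on the unit ball:

- $\mathcal D_0$ is an equal mixture of $(x,0)$ with $x\sim\mathcal D$, and a uniform point among the $\pm(0,e_i')$.
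- $\mathcal D_1$ is uniform on the points $\pm\frac12(w_i-w_j,\ e_i'+e_j')$ with $1\le i<j\le k$.

For $0<\lambda\le1/2$, let $\mathcal D_\lambda=(1-\lambda)\mathcal D_0+\lambda\mathcal D_1$. Its covariance is at least $k^{-7}I$.

Consider the rows of its matrix $M$ indexed by the monomials $x_i'x_j'$ for $1\le i<j\le k$, and by $(x_0')^2$. They form the square matrix
$$R=\begin{pmatrix}-\frac{\rho_1}4I&\rho_1\mathbf 1\\0&\rho_0\end{pmatrix},\qquad \rho_1=\frac{\lambda}{4\binom k2},\qquad \rho_0=\frac{1-\lambda}{2(k+1)}.$$
Its inverse is
$$R^{-1}=\begin{pmatrix}-\frac4{\rho_1}I&\frac4{\rho_0}\mathbf 1\\0&\frac1{\rho_0}\end{pmatrix},$$
which has norm $O(k^2/\lambda)$. Hence $\sigma_{\min}(M)\ge\sigma_{\min}(R)\ge\lambda/k^3$.

Set $\lambda=k^{-\lceil(B+4)/\delta\rceil}$ and $\alpha=\lambda/k^3$. The assumed learner runs in time at most $k^{B+3}\lambda^{\delta-1}=\mathrm{poly}(k)$. On $\mathcal D_\lambda$, it sees a sample from $\mathcal D_1$ with probability at most $k^{B+3}\lambda^\delta\le1/k$.

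We can generate labeled samples from $\mathcal D_0$ using samples of the original instance, since the points $\pm(0,e_i')$ have label zero. Run the learner on these samples. By coupling, with probability at least $2/3-1/k\ge1/2$, its output has weight at most $2^{k^a}$ and error at most $k^{-4a-5}$ under $\mathcal D_\lambda$.

Restricting the output to $x'=0$ does not increase its weight. The restricted hypothesis has error at most $4k^{-4a-5}\le k^{-4a-4}$ under $\mathcal D$. We have obtained a polynomial-time learner for orthogonal instances, and Theorem 3 completes the proof. ∎
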